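# Optimality-equivalent relaxations of closed convex sets for compact families of objectives

Claude

*Autonomous unpublished manuscript*

**Abstract** A relaxation is optimality-equivalent if it has the same optimal solutions as the original problem. Ben-Ameur and Neto characterized these relaxations for compact sets and finitely many linear objectives. We characterize the closed convex ones for every closed convex subset of $\mathbb R^n$, bounded or not, and every compact family of linear objectives whose maxima are attained. One tolerance function of one variable serves for the whole family. Valid inequalities are tilted as well as shifted, and their angle with the objective is replaced by a deviation that takes the optimal solutions into account. We also determine exactly when the original angle criterion survives in three settings: one objective on a closed convex set, all compact families on a given compact convex set, and a given compact family on all compact convex sets. An application to multi-objective linear programming is given.

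**Keywords** Convex relaxation · Convex geometry · Support function · Multi-objective optimization

## 1 Introduction

Many optimization problems are attacked by enlarging the feasible set to one that is easier to handle. In the best case, the larger problem has exactly the same optimal solutions. Ben-Ameur and Neto [2] called such relaxations optimality-equivalent and characterized the compact ones, for a compact convex set $S\subset\mathbb R^n$ and a linear objective. In their criterion, each valid inequality of $S$ is shifted by a tolerance depending on its angle with the objective. The tolerance must be negligible compared with the angle, along some sequence of angles tending to zero. They deduced a version for finitely many objectives. They also announced, without proof, that $S$ may be unbounded if its optimal face is bounded.

Two natural situations are left out. The first is an unbounded optimal face, which already occurs in linear programming. The second is an infinite family of objectives. This occurs in parametric programming, and also when the weakly efficient set of a problem with just two criteria is to be preserved. The angle criterion can fail in both situations.

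This paper removes both restrictions. We allow any closed convex set $S\subseteq\mathbb R^n$ and any compact family of linear objectives that attain their maxima on $S$. We show that the closed convex optimality-equivalent relaxations are still described by one tolerance function (Theorem 4.4). To obtain this, we multiply the tolerance by a fixed affine weight, and we replace the angle by a quantity called the deviation. For a compact set and one objective, the weight can be taken constant and the deviation is the sine of the angle whenever that angle is acute, so the theorem of [2] is recovered.

We then find where these changes are needed (Theorems 4.6–4.8). For one objective, the angle criterion holds exactly when the optimal face is bounded modulo the lineality space of $S$, or that space has codimension at most two. For a compact set $S$, it holds for all compact families exactly when $S$ has no face of dimension between $1$ and $n-2$. For a given compact family, it holds for all compact convex sets exactly when $n=2$, or the family is finite, or the family contains every direction.

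The closest work is [2], and we know of no later work that removes either restriction. We take from it the idea of combining a separating inequality with the objective. The case of one objective and compact sets can also be read from the classical formula for directional derivatives of support functions [4,10]. The opposite question, which objectives make a given semidefinite relaxation exact, is studied in [3,7].

Some of our tools have known antecedents. Lemma 3.3 is a compactness estimate in the spirit of the facial residual functions of Lourenço [9]. Its treatment of points and recession directions together is standard [11, Chap. 3]. The passage from pointwise to uniform first-order estimates on a closed set is familiar from Whitney's extension theorem; see [1] for convex functions. Example 2.2 adapts the classical discontinuous concave function on a disk [6].

Section 2 gives the notation and two examples, and Sect. 3 the lemmas. The characterization and the three classifications are proved in Sect. 4. Multi-objective programs are treated in Sect. 5, and Sect. 6 lists open questions.

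## 2 Notation and first examples

We work in $\mathbb R^n$, $n\ge2$, with the Euclidean norm and distance $d$. For a nonempty set $A$, put
$$h_A(\pi)=\sup_{x\in A}\pi^\top x,\qquad F_A(\pi)=\{x\in A:\pi^\top x=h_A(\pi)\}.$$
The recession cone of a closed convex set $A$ is $\operatorname{rec}A$. If $x_k\in A$ and $\|x_k\|\to\infty$, a cluster point of $x_k/\|x_k\|$ is called a *limit direction*. It belongs to $\operatorname{rec}A$ [10, Sect. 8].

Throughout, $S$ is a nonempty closed convex set with lineality space $L$. The family of objectives is a nonempty compact set $C$ of unit vectors such that $F_S(c)\ne\emptyset$ for all $c\in C$. We write
$$E=\bigcup_{c\in C}F_S(c)$$
for the set of all optimal solutions. A set $T\supseteq S$ is an *optimality-equivalent relaxation* if $F_T(c)=F_S(c)$ for all $c\in C$. This implies $h_T=h_S$ on $C$.

The inequality $\pi^\top x\le\pi_0$ is denoted by $(\pi,\pi_0)$. It is *valid* if it holds on $S$, and *normalized* if $\|\pi\|=1$. For $c\in C$, we call $(c,h_S(c))$ an *objective cut*.

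Theorem 4.4 of [2] concerns compact sets $S\subseteq T$ and $C=\{c\}$. It states that $T$ is optimality-equivalent if and only if there is $\varphi:[0,2]\to\mathbb R_+$ with $\liminf_{\epsilon\to0+}\varphi(\epsilon)/\sqrt\epsilon=0$ such that
$$\pi^\top x-\pi_0\le\varphi(1-\pi^\top c)\tag{1}$$
for all $x\in T$ and all normalized valid inequalities. The next two examples show what prevents a direct extension.

**Example 2.1** Let $S=\{x\in\mathbb R^3:x\le0\}$, $C=\{e_3\}$ and
$$T=\{x:x_2\le0,\ x_3\le0,\ x_1\le\sqrt{x_2x_3}\}.$$
Then $T$ is closed, convex and optimality-equivalent. For every acute angle $\theta$, the valid inequality $x_1\sin\theta+x_3\cos\theta\le0$ is violated by arbitrarily large amounts at the points $(\sqrt a,-a,-1)\in T$. No shift makes it valid for $T$. A tilt of order $\theta^2$ does, since on $T$
$$x_1\sin\theta+x_3\cos\theta\le-\frac{\sin^2\theta}{4\cos\theta}\,x_2 .$$

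**Example 2.2** Let $S\subset\mathbb R^3$ be the convex hull of the point $(1,0,1)$ and the unit disk of the plane $x_3=0$. Let $C$ consist of the unit vectors in the cone generated by $e_1$ and $e_2$. Put
$$c_k=(\cos\tfrac1k,\sin\tfrac1k,0),\qquad \tau_k=1-\cos\tfrac1k,\qquad x_k=(1-\tfrac12\tau_{k+1})c_k+e_3 .$$
We have $x_k\to(1,0,1)$, and $c^\top x_k<1=h_S(c)$ for $c\in C$. So the convex hull of $S$ and the points $x_k$ is compact and optimality-equivalent.

For $\tau_{k+1}\le\tau\le\tau_k$, the inequality $(c_k+\tau e_3,1)$ is valid and makes the angle $\arctan\tau$ with $C$. Yet $x_k$ violates it by at least $\tau/2$. Thus the tolerance cannot be negligible compared with the angle. Notice that subtracting the objective cut $(c_k,1)$ leaves $\tau x_3\le0$, which cuts off the optimal solution $(1,0,1)$.

These examples suggest two definitions. The *deviation* of a valid inequality is
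$$\rho(\pi,\pi_0)=\inf\big\{\|\pi-\lambda c\|:\ c\in C,\ \lambda\ge0,\ (\pi-\lambda c)^\top y\le\pi_0-\lambda h_S(c)\ \text{ for all }y\in E\big\}.$$
In words, we subtract a multiple of an objective cut, require the remainder to hold at all optimal solutions, and make the remainder as small as possible. Without that requirement we get
$$\alpha(\pi,\pi_0)=\alpha(\pi)=\min\{\|\pi-\lambda c\|:c\in C,\ \lambda\ge0\}.$$
Clearly $\alpha\le\rho\le\|\pi\|$. For a unit vector $\pi$, the number $\alpha(\pi)$ is the sine of its angle with $C$ if that angle is acute, and is $1$ otherwise. If $C=\{c\}$, the requirement holds automatically and $\rho=\alpha$.

A *weight* is an affine function $W(x)=w^\top x+w_0$ such that, for some $\kappa>0$,
$$W\ge0\ \text{ on }S,\qquad W(y)\ge\kappa\,(1+d(y,L))\ \text{ for }y\in E.$$
If $E$ is bounded modulo $L$, the constant $1$ is a weight.

A function $f:[0,1]\to[0,+\infty]$ is *admissible* if $f(0)=0$ and $\liminf_{t\to0+}f(t)/t=0$. Let $\beta$ stand for $\rho$ or $\alpha$, and let $W$ be affine and nonnegative on $S$. We define $S_f(\beta,W)$ as the set of points $x$ satisfying
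$$\pi^\top x-\pi_0\le f(\beta(\pi,\pi_0))\,W(x)\tag{2}$$
for all normalized valid inequalities with $f(\beta(\pi,\pi_0))<\infty$. The constraints (2) are linear in $x$, so this set is closed and convex. It contains $S$.

The sets $S_f(\alpha,1)$ are of the type used in [2]. We say that *the angle criterion holds for* $(S,C)$ if every closed convex optimality-equivalent relaxation lies in $S_f(\alpha,1)$ for some admissible $f$.

Every closed convex set containing $S$ is invariant under translation by $L$. The objectives, the vectors $\pi$ of valid inequalities and the vector $w$ are all orthogonal to $L$. We may therefore work in $L^\perp$ and assume $L=\{0\}$ whenever convenient.

## 3 Preliminary results

**Lemma 3.1** *A weight always exists.*

*Proof* Assume $L=\{0\}$. The cone $\operatorname{rec}S$ is closed and pointed, so there is $w$ with $w^\top r>1$ for all unit vectors $r\in\operatorname{rec}S$. The function $w^\top x-\|x\|$ is bounded below on $S$, since otherwise some limit direction would satisfy $w^\top r\le1$. For large $w_0$ we get $w^\top x+w_0\ge1+\|x\|$ on $S$. □

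**Lemma 3.2** *Let $\beta\in\{\rho,\alpha\}$, let $c\in C$, and let $(\sigma,\sigma_0)$ be normalized and valid. The function $g(s)=\beta(c+s\sigma,h_S(c)+s\sigma_0)$ is continuous on $[0,\infty)$ and satisfies $g(s)\le s$.*

*Proof* The function $\beta$ is positively homogeneous and vanishes on objective cuts. Adding a valid inequality $(\tau,\tau_0)$ increases it by at most $\|\tau\|$, as one sees by keeping the same pair $(c,\lambda)$ in the definition. Hence $g(s)\le s$, and $g(s')\le g(s)+s'-s$ for $0<s<s'$.

The inequality with parameter $s$ is $s/s'$ times the one with parameter $s'$, plus $1-s/s'$ times the objective cut. Hence $g(s)\le g(s')+1-s/s'$. Continuity follows. □

The next estimate is uniform over the objectives and over the whole of $T$.

**Lemma 3.3** *Let $T$ be a closed convex optimality-equivalent relaxation, $W$ a weight and $\delta>0$. There is $M\ge1$ such that*
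$$\sigma^\top x-\sigma_0\le\delta W(x)+M\,(h_S(c)-c^\top x)\tag{3}$$
*for all $x\in T$, all $c\in C$, and all inequalities $(\sigma,\sigma_0)$ that hold on $E$ and have $\|\sigma\|\le1$.*

*Proof* Such a vector $\sigma$ is orthogonal to $L$, so we may assume $L=\{0\}$. The left side of (3) is at most $d(x,E)$. If the lemma is false, there are $x_k\in T$ and $c_k\in C$ with
$$d(x_k,E)>\delta W(x_k)+k\gamma_k,\qquad\text{where }\gamma_k=h_S(c_k)-c_k^\top x_k\ge0.\tag{4}$$
Both $d(x_k,E)$ and $|W(x_k)|$ are $O(1+\|x_k\|)$. Hence $\gamma_k=o(1+\|x_k\|)$.

Passing to a subsequence, assume $c_k\to c\in C$, and pick $y\in F_S(c)$. Since $h_S(c_k)\ge c_k^\top y$,
$$c_k^\top(x_k-y)\ge-\gamma_k.\tag{5}$$
After a further extraction, one of two cases occurs.

Suppose that $x_k\to x\in T$. By (5), $c^\top x\ge c^\top y$, so $x\in F_T(c)\subseteq E$. Then $d(x_k,E)\to0$ and $W(x_k)\to W(x)\ge\kappa$. This contradicts (4).

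Suppose that $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to r\in\operatorname{rec}T$. By (5), $c^\top r\ge0$, so the ray $y+\mathbb R_+r$ lies in $F_T(c)\subseteq E$. This gives $w^\top r\ge\kappa$, and also
$$d(x_k,E)\le\big\|x_k-y-\|x_k\|r\big\|=o(\|x_k\|).$$
Dividing (4) by $\|x_k\|$ and passing to the limit yields $0\ge\delta\kappa$, a contradiction. □

**Lemma 3.4** *Let $\beta\in\{\rho,\alpha\}$, let $W$ be affine and nonnegative on $S$, and let $T\supseteq S$. Suppose that for every $\delta>0$ there is $t(\delta)>0$ such that*
$$\pi^\top x-\pi_0\le\delta\,\beta(\pi,\pi_0)\,W(x)\tag{6}$$
*for all $x\in T$ and all normalized valid inequalities with $\beta(\pi,\pi_0)\le t(\delta)$. Then $T\subseteq S_f(\beta,W)$ for a nondecreasing $f$ with $f(0)=0$ and $\lim_{t\to0+}f(t)/t=0$.*

*Proof* Choose $1>t_1>t_2>\dots$ tending to $0$ with $t_j\le t(1/j)$. Put $f(0)=0$, $f(t)=t/j$ on $(t_{j+1},t_j]$, and $f=+\infty$ on $(t_1,1]$. □

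The remaining lemmas are used only for the classifications. The first is classical [4,10], and we prove it in the form needed.

**Lemma 3.5** *Let $c\in C$ and $F=F_S(c)$. Suppose that $v^\top r<0$ for all nonzero $r\in\operatorname{rec}F$. Then $F_F(v)\ne\emptyset$ and*
$$h_S(c+\tau v)=h_S(c)+\tau h_F(v)+o(\tau)\qquad(\tau\to0+).$$

*Proof* The nonempty upper level sets of $v^\top x$ on $F$ have no recession direction. They are therefore compact, and $F_F(v)\neq\emptyset$. Clearly $h_S(c+\tau v)\ge h_S(c)+\tau h_F(v)$.

Suppose that $\tau_k\to0+$, $x_k\in S$ and $(c+\tau_kv)^\top x_k\ge h_S(c)+\tau_k(h_F(v)+\delta)$ for some $\delta>0$. Then
$$v^\top x_k\ge h_F(v)+\delta,\qquad 0\le h_S(c)-c^\top x_k=o(1+\|x_k\|).$$
A cluster point of $(x_k)$ would lie in $F$ and have $v^\top x>h_F(v)$. A limit direction would lie in $\operatorname{rec}F$ and have $v^\top r\ge0$. Both are impossible. □

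A unit vector $v\perp c$ is a *normal* to $C$ at $c\in C$ if, for some $R>0$,
$$v^\top c'\le R\,(1-c^\top c')\qquad\text{for all }c'\in C.\tag{7}$$
This says that $c$ maximizes $(Rc+v)^\top c'$ over $C$, and it remains true when $R$ increases. Consequently $\alpha(c\cos\theta+v\sin\theta)=\sin\theta$ for small $\theta>0$. If $c$ is isolated in $C$, every unit vector orthogonal to $c$ is a normal.

**Lemma 3.6** *Let $\delta>0$. For $k\ge1$, let $c_k\in C$ and $F_k=F_S(c_k)$. Let $v_k$ be a normal to $C$ at $c_k$ with $v_k^\top r<0$ for all nonzero $r\in\operatorname{rec}F_k$. Let $x_k\in\mathbb R^n$ satisfy*
$$c_k^\top x_k=h_S(c_k),\qquad v_k^\top x_k\ge h_{F_k}(v_k)+\delta .$$

*(a) There are positive numbers $\eta_k\to0$ such that no set $S_f(\alpha,1)$ with $f$ admissible contains a sequence $(x_k')$ with $\|x_k'-x_k\|\le\eta_k$ for all $k$.*

*(b) Suppose also that $S$ is compact and that $x_k$ converges to a point of $S$. Suppose that there is a point $p$ such that $c^\top p<h_S(c)$ and $c^\top x_k\le h_S(c)$ for all $c\in C$ and all $k$. Then the angle criterion fails for $(S,C)$.*

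*Proof* (a) Put $\pi_k(\theta)=c_k\cos\theta+v_k\sin\theta$. By Lemma 3.5, there are acute angles $\theta_1>\theta_2>\dots$ tending to $0$ such that, for $0<\theta\le\theta_k$,
$$\alpha(\pi_k(\theta))=\sin\theta,\qquad \pi_k(\theta)^\top x_k-h_S(\pi_k(\theta))\ge\tfrac23\delta\sin\theta .$$
Take $\eta_k=\frac13\delta\sin\theta_{k+1}$. If $S_f(\alpha,1)$ contains a point within $\eta_k$ of $x_k$, then $f(t)\ge\delta t/3$ on $[\sin\theta_{k+1},\sin\theta_k]$. If this holds for all $k$, then $f$ is not admissible.

(b) Take $x_k'=(1-\mu_k)x_k+\mu_kp$, with $\mu_k\in(0,1)$ so small that $\|x_k'-x_k\|\le\eta_k$. The union of $S$ and the points $x_k'$ is compact, and $c^\top x_k'<h_S(c)$ for all $c\in C$. Its convex hull is therefore a compact optimality-equivalent relaxation. Now apply (a). □

**Lemma 3.7** *Let $n\ge3$, and let $C$ be infinite and different from the unit sphere. There are $c\in C$, points $c_k\in C\setminus\{c\}$ tending to $c$, and normals $v_k$ to $C$ at $c_k$ such that*
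$$\frac{c_k-c}{\|c_k-c\|}\to u,\qquad v_k\to v,\qquad u^\top v=0 .$$

*Proof* Suppose first that $C$ has infinitely many isolated points. Take a sequence $(c_k)$ of distinct ones converging to some $c$. Choose a unit vector $v_k$ orthogonal to both $c$ and $c_k$, and pass to a subsequence.

Otherwise, the non-isolated points of $C$ form a nonempty compact set $C'$ with no isolated point. Take a unit vector $q\notin C'$ and a point $c\in C'$ nearest to $q$. Then $q\ne\pm c$, because $C'\neq\{c\}$.

Let $U$ be the set of limits of $(p_k-c)/\|p_k-c\|$, where $p_k\in C\setminus\{c\}$ and $p_k\to c$. It is a nonempty compact subset of the unit sphere of $c^\perp$. That sphere is connected since $n\ge3$. On it, the continuous function $h_U$ equals $1$ at the points of $U$ and is nonpositive at the normalized projection of $q$. Hence $h_U(v)=0$ for some unit vector $v\perp c$. Choose $u\in U$ with $u^\top v=0$, and $p_k\in C$ with $d_k=\|p_k-c\|\to0$ and $(p_k-c)/d_k\to u$.

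Since $h_U(v)=u^\top v=0$, there are $\epsilon_k\in(0,1)$ tending to $0$ such that
$$v^\top(c'-p_k)\le\epsilon_k^2d_k\qquad\text{for all }c'\in C\text{ with }\|c'-c\|\le3d_k .$$
Let $c_k$ be a point of $C$ nearest to $q_k=p_k+\epsilon_kd_kv$. Then $\|q_k-c_k\|\le\epsilon_kd_k$. Hence $\|c_k-c\|\le3d_k$ and $(c_k-c)/d_k\to u$. Moreover,
$$v^\top(q_k-c_k)\ge(1-\epsilon_k)\epsilon_kd_k ,$$
so $(q_k-c_k)/(\epsilon_kd_k)\to v$.

As $c_k^\top v\to0$, for large $k$ we can write $q_k=a_kc_k+b_kv_k$ with $a_k,b_k>0$ and unit vectors $v_k\perp c_k$ tending to $v$. Finally, $c_k$ maximizes $q_k^\top c'$ over $C$, so $v_k$ is a normal. □

## 4 Main results

We begin with sufficiency, which holds for both $\rho$ and $\alpha$.

**Proposition 4.1** *Let $f$ be admissible, let $\beta\in\{\rho,\alpha\}$, and let $W$ be affine and nonnegative on $S$. Then $S_f(\beta,W)$ is optimality-equivalent.*

*Proof* Fix $c\in C$. Since $f(0)=0$, the objective cut $(c,h_S(c))$ holds on $S_f(\beta,W)$. It remains to rule out a point $x\in S_f(\beta,W)\setminus S$ with $c^\top x=h_S(c)$.

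Given such a point, choose a normalized valid inequality with $\delta=\sigma^\top x-\sigma_0>0$. For $0\le s\le\frac12$, divide $(c+s\sigma,h_S(c)+s\sigma_0)$ by $N(s)=\|c+s\sigma\|\ge\frac12$. Let $t(s)$ be the value of $\beta$ at the resulting inequality. By Lemma 3.2, $t(s)$ is continuous, $t(0)=0$ and $t(s)\le s/N(s)$.

The point $x$ violates this inequality by $\delta s/N(s)\ge\delta t(s)$. The violation is positive at $s=\frac12$, so $f(0)=0$ forces $t(\frac12)>0$. Every $t\in(0,t(\frac12)]$ is thus of the form $t(s)$. By (2), $\delta t\le f(t)W(x)$ for all such $t$ with $f(t)<\infty$. This contradicts $\liminf_{t\to0+}f(t)/t=0$. □

**Corollary 4.2** *Under the same assumptions, every set $T$ with $S\subseteq T\subseteq S_f(\beta,W)$ is optimality-equivalent.*

For the converse we use the deviation and a weight.

**Proposition 4.3** *Let $T$ be a closed convex optimality-equivalent relaxation and $W$ a weight. For every $\delta>0$ there is $t(\delta)\in(0,1)$ such that*
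$$\pi^\top x-\pi_0\le\delta\,t\,W(x)$$
*whenever $x\in T$, $(\pi,\pi_0)$ is normalized and valid, and $\rho(\pi,\pi_0)\le t\le t(\delta)$.*

*Proof* Take $M$ from Lemma 3.3, and suppose first that $\rho(\pi,\pi_0)<t\le1/(2M)$. By the definition of $\rho$,
$$(\pi,\pi_0)=\lambda\,(c,h_S(c))+(\sigma,\sigma_0),$$
where $c\in C$, $\lambda\ge0$, $\|\sigma\|\le t$, and $(\sigma,\sigma_0)$ holds on $E$. Then $\lambda\ge1-t\ge\frac12\ge tM$. Applying (3) to $(\sigma/t,\sigma_0/t)$ gives
$$\pi^\top x-\pi_0\le\delta tW(x)+(tM-\lambda)(h_S(c)-c^\top x)\le\delta tW(x).$$
Put $t(\delta)=1/(4M)$. The case $t=\rho(\pi,\pi_0)$ follows by letting $t$ decrease to that value. □

Together these results give the main theorem.

**Theorem 4.4** *Let $S\subseteq\mathbb R^n$ be a nonempty closed convex set. Let $C$ be a nonempty compact set of unit vectors, each attaining its maximum on $S$. Fix any weight $W$. For a closed convex set $T\supseteq S$, the following are equivalent:*

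*(i) $F_T(c)=F_S(c)$ for every $c\in C$;*

*(ii) $T\subseteq S_f(\rho,W)$ for some admissible $f$;*

*(iii) $T\subseteq S_f(\rho,W)$ for some nondecreasing $f:[0,1]\to[0,+\infty]$ with $f(0)=0$ and $\lim_{t\to0+}f(t)/t=0$.*

*Proof* Proposition 4.3 with $t=\rho(\pi,\pi_0)$ gives (6), so (i) implies (iii) by Lemma 3.4. Clearly (iii) implies (ii), and (ii) implies (i) by Corollary 4.2. □

For one objective, the only change to (1) is the weight.

**Corollary 4.5** *Let $C=\{c\}$ and let $W$ be a weight. A closed convex set $T\supseteq S$ is optimality-equivalent if and only if there is $\varphi:[0,2]\to[0,+\infty]$, with $\varphi(0)=0$ and $\liminf_{\epsilon\to0+}\varphi(\epsilon)/\sqrt\epsilon=0$, such that*
$$\pi^\top x-\pi_0\le\varphi(1-\pi^\top c)\,W(x)$$
*for all $x\in T$ and all normalized valid inequalities with $\varphi(1-\pi^\top c)<\infty$.*

*Proof* Put $\epsilon=1-\pi^\top c$. Then $\rho=\sqrt{\epsilon(2-\epsilon)}$ for $\epsilon<1$. The inequalities with $\epsilon\ge1$ have $\rho=1$, and they can be dropped by setting $f(1)=+\infty$. The result is Theorem 4.4 after this change of variable. □

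**Remarks**

- For compact $S$ and $T$, apply Corollary 4.5 to $\operatorname{conv}T$ with $W=1$, and replace infinite values of $\varphi$ by the diameter of $T$. This gives the theorem of [2]. The condition $\varphi(0)=0$ costs nothing there, by [2, Lemma 3.3].
- If the optimal face is bounded, $W=1$ is still a weight. This proves the extension announced in [2], with infinite tolerances allowed. The unbounded counterexample in [2] has $\varphi(0)=1$.
- Convexity of an unbounded $T$ cannot be dropped. For $S=\{0\}\subset\mathbb R^2$ and $C=\{e_2\}$, the closed set $\{0\}\cup\{(k,-1/k):k\ge1\}$ is optimality-equivalent, but no closed convex set containing it is.

We now determine when the weight and the deviation can be dispensed with. By Lemma 3.4, the angle criterion holds as soon as every closed convex optimality-equivalent relaxation satisfies (6) with $\beta=\alpha$ and $W=1$.

**Theorem 4.6** *Let $S$ be closed and convex, and let $C=\{c\}$ with $F=F_S(c)\ne\emptyset$. The angle criterion holds if and only if $F$ is bounded modulo $L$ or $n-\dim L\le2$.*

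*Proof* We work in $L^\perp$, of dimension $m=n-\dim L$. If $F$ is bounded, apply Theorem 4.4 with $W=1$ and $\rho=\alpha$. Assume from now on that $F$ is unbounded, so that $m\ge2$.

Let $m=2$. After a translation, $F=\mathbb R_+r$ for a unit vector $r\perp c$. Valid inequalities have $\pi^\top r\le0$ and $\pi_0\ge0$. Let $T$ be closed, convex and optimality-equivalent. Then $T'=\{x\in T:r^\top x\le0\}$ is an optimality-equivalent relaxation of $\{0\}$. By Proposition 4.3, $\pi^\top x\le\delta\alpha(\pi)$ on $T'$ for all unit vectors $\pi$ with $\alpha(\pi)\le t(\delta)$. For valid inequalities with $\pi^\top c\ge0$ and for $x\in T\setminus T'$,
$$\pi^\top x=(\pi^\top c)(c^\top x)+(\pi^\top r)(r^\top x)\le0 .$$
So (6) holds with $\beta=\alpha$ and $W=1$.

Let $m\ge3$. The cone $Q=\operatorname{rec}F$ is nonzero and pointed. Its polar in $c^\perp$ thus has nonempty interior and differs from $c^\perp$. As $\dim c^\perp\ge2$, the boundary of this polar contains a unit vector $u$. There is then a unit vector $r\in Q$ with $u^\top r=0$.

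Choose unit vectors $v_k$ in the interior of the polar with $v_k^\top u\ge\frac34$ and $|v_k^\top r|\le\frac1{4k}$. Take $y_k\in F_F(v_k)$ and put $x_k=y_k+kr+u$. Lemma 3.6(a) applies with $c_k=c$ and $\delta=\frac12$. Let $\eta_k$ be the numbers it provides, and put $x_k'=x_k-\eta_kc$.

It remains to place all the points $x_k'$ in one closed convex optimality-equivalent relaxation. Take a weight $W$. Since $W(y_k)\ge0$ and $w^\top r>0$, we have $W(x_k')\to\infty$. Adding a constant to $W$, we may assume $W(x_k')\ge1$ for all $k$.

A normalized valid inequality with $t=\alpha(\pi)\le\frac12$ has $\pi^\top u\le t$ and $\pi^\top c\ge\frac12$. Since $y_k+kr\in S$, it follows that $\pi^\top x_k'-\pi_0\le t-\eta_k/2$. Define
$$f(t)=\sup_k\frac{\max\{0,\,t-\eta_k/2\}}{W(x_k')}\quad\text{for }t\le\tfrac12,$$
and $f(t)=+\infty$ otherwise. Then $f(0)=0$, and
$$f(t)/t\le\sup\{1/W(x_k'):\eta_k<2t\}\to0\qquad(t\to0+).$$
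The set $S_f(\alpha,W)$ contains all the $x_k'$ and is optimality-equivalent by Proposition 4.1. So the angle criterion fails. □

In the next statement, $S$ counts as one of its own faces.

**Theorem 4.7** *Let $S$ be compact and convex. The angle criterion holds for $(S,C)$ for every compact family $C$ if and only if $S$ has no face $G$ with $1\le\dim G\le n-2$.*

*Proof* Suppose that the criterion fails for some $C$. By Lemma 3.4, there are a closed convex optimality-equivalent relaxation $T$, a number $\delta>0$, points $x_k\in T$ and unit vectors $\pi_k$ such that
$$t_k=\alpha(\pi_k)\to0,\qquad\pi_k^\top x_k-h_S(\pi_k)>\delta t_k.\tag{8}$$
We have $t_k>0$, because $h_T=h_S$ on $C$. Write $\pi_k=\lambda_kc_k+t_kv_k$ with $c_k\in C$, $\|v_k\|=1$ and $\lambda_k=(1-t_k^2)^{1/2}$. Pick $y_k\in F_S(c_k)$.

We pass to subsequences freely. Assume $c_k\to c$, and put $F=F_S(c)$. The sequence $(x_k)$ is bounded, since a limit direction would satisfy $c^\top r\ge0$ and produce a ray in $F_T(c)=F$. So we may assume $x_k\to x$ and $y_k\to y$. Both limits lie in $F_T(c)=F$.

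Put $s_k=\|c_k-c\|$. Since $x\in S$ and $c^\top(x_k-x)\le0$, (8) gives
$$\delta t_k<(\pi_k-c)^\top(x_k-x)\le(s_k+2t_k)\|x_k-x\| .$$
Hence $s_k>0$ for large $k$, and $t_k=o(s_k)$. Assume that $(c_k-c)/s_k$ tends to $u$, a unit vector orthogonal to $c$.

From (8) we also get
$$\delta t_k<\lambda_kc_k^\top(x_k-y_k)+t_kv_k^\top(x_k-y_k),\qquad\text{where }c_k^\top(x_k-y_k)\le0 .$$
It follows that $\|x_k-y_k\|>\delta$ and $c_k^\top x_k\ge h_S(c_k)-O(t_k)$. For every $z\in F$ we then have
$$(c_k-c)^\top(x_k-z)\ge-O(t_k),\qquad(c_k-c)^\top(y_k-z)\ge0 .$$
Divide by $s_k$ and pass to the limit. We find that the distinct points $x$ and $y$ belong to $F_F(u)$. This set is a face of $S$ of dimension between $1$ and $n-2$.

Conversely, let $G$ be such a face. A relative interior point of $G$ is not interior to $S$, so $G\subseteq F=F_S(c)$ for some unit vector $c$. Nor is that point interior to $F$ within the supporting hyperplane, so $G\subseteq F_F(u)$ for some unit vector $u\perp c$.

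The function $h_S$ is differentiable on a dense set, and $F_S(\pi)$ is a singleton at those points [10, Corollary 23.5.3, Theorems 25.1 and 25.5]. We can thus choose unit vectors $c_k\neq c$ with
$$s_k=\|c_k-c\|\to0,\qquad u_k=(c_k-c)/s_k\to u,\qquad F_S(c_k)=\{y_k\},\qquad y_k\to y\in F .$$
Pick $x\in G\setminus\{y\}$. For large $k$,
$$0<\gamma_k:=c_k^\top(y_k-x)\le s_k\,u_k^\top(y_k-x).$$
Since $u^\top(y-x)\le0$, we get $\gamma_k=o(s_k)$. Also $c_k^\top u\sim s_k$. The points
$$x_k=x-\gamma_kc+\frac{\gamma_k(1+c_k^\top c)}{c_k^\top u}\,u$$
therefore tend to $x$. They satisfy $c_k^\top x_k=h_S(c_k)$ and $c^\top x_k<h_S(c)$.

For a fixed large $j$ and all sufficiently large $k$, we have $c_j^\top x_k<h_S(c_j)$ because $x_k\to x$. We also have $c_k^\top x_j<h_S(c_k)$ because $c_k\to c$. Choose inductively a subsequence along which $c_j^\top x_k<h_S(c_j)$ for all $j\ne k$, and along which $c_k^\top c>0$ and $\|x_k-y_k\|\ge\frac12\|x-y\|$.

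Let $C=\{c,c_1,c_2,\dots\}$. Each $c_k$ is isolated in $C$, so $v_k=(x_k-y_k)/\|x_k-y_k\|$ is a normal at $c_k$. Lemma 3.6(b) applies with $\delta=\frac12\|x-y\|$ and $p=x-c$. □

The last result shows that, for $n\ge3$ and arbitrary compact convex sets, the angle cannot go beyond the finite families of [2], apart from one trivial case.

**Theorem 4.8** *Let $C$ be a nonempty compact set of unit vectors. The angle criterion holds for $(S,C)$ for every compact convex set $S$ if and only if $n=2$, or $C$ is finite, or $C$ is the whole unit sphere.*

*Proof* For $n=2$, use Theorem 4.7. If $C$ is finite, apply Proposition 4.3 to each objective separately and take the smallest $t(\delta)$. If $C$ is the whole sphere, the only optimality-equivalent relaxation is $S$.

In the remaining case, take $c,c_k,v_k,u,v$ from Lemma 3.7 and put $s_k=\|c_k-c\|$. Both $u$ and $v$ are orthogonal to $c$. We have $c_k^\top u\sim s_k$, while $c_k^\top v$ and $c^\top v_k$ are $o(s_k)$. Choose positive numbers $b_k\to0$ with $|c_k^\top v|+|c^\top v_k|=o(b_ks_k)$, and put
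$$y_k=b_k\,(u-\tfrac12s_kc),\qquad x_k=y_k+v_k .$$
Then $c_k^\top y_k\sim\frac12b_ks_k$, while $c^\top y_k$ and $c^\top x_k$ are both asymptotic to $-\frac12b_ks_k$. Discarding finitely many indices, we get
$$c_k^\top y_k>\max\{0,c_k^\top v\},\qquad c^\top y_k<0,\qquad c^\top x_k<0.\tag{9}$$

Let $R_k$ be the constant in (7) for $v_k$. Given $\epsilon_k\in(0,\frac12]$, choose an acute angle $\theta_k$ with $R_k\tan(\theta_k/2)\le\epsilon_k$. Define
$$D_k=\{y_k+z:z\perp c_k,\ \|z\|\le\epsilon_k\},\qquad B_k=\{z:\|z-x_k+\epsilon_kc_k\|\le\epsilon_k\cos\theta_k\},$$
and $A_k=D_k\cup B_k$. By (9), we can take $\epsilon_k\to0$ so small that $h_{A_k}(c)<0$. Since $c_k^\top x_k=c_k^\top y_k$, we have $F_{A_k}(c_k)=D_k$.

We claim that
$$c'^\top x_k\le h_{A_k}(c')\qquad\text{for all }c'\in C.\tag{10}$$
Let $\theta$ be the angle between $c'$ and $c_k$. If $\theta\ge\theta_k$, then
$$h_{B_k}(c')=c'^\top x_k+\epsilon_k(\cos\theta_k-\cos\theta)\ge c'^\top x_k .$$
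If $\theta\le\theta_k$, then (7) gives $c'^\top v_k\le R_k(1-\cos\theta)\le\epsilon_k\sin\theta$. Hence
$$h_{D_k}(c')=c'^\top y_k+\epsilon_k\sin\theta\ge c'^\top x_k .$$
This proves (10).

The sets $A_k$ tend to $\{0,v\}$ in the Hausdorff distance. Fix $j$. By (9), for all large $k$,
$$h_{A_k}(c_j)<c_j^\top y_j,\qquad h_{A_j}(c_k)<0<c_k^\top y_k .$$
We may therefore pass to a subsequence along which $h_{A_k}(c_j)<c_j^\top y_j$ for all $j\ne k$.

Let $S$ be the convex hull of the compact set $\{0,v\}\cup\bigcup_kA_k$. By these inequalities and (9), $F_S(c_k)=D_k$. Moreover,
$$c_k^\top x_k=h_S(c_k),\qquad v_k^\top x_k-h_{D_k}(v_k)=1-\epsilon_k\ge\tfrac12,\qquad x_k\to v\in S .$$
In view of (10), Lemma 3.6(b) applies with $\delta=\frac12$ and with $p$ the center of one of the balls $B_k$. □

## 5 Further examples

Most polytopes have faces of intermediate dimension, so Theorem 4.7 does not cover them. The angle is nevertheless sufficient when the family of objectives is polyhedral too.

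**Proposition 5.1** *Let $S$ be a nonempty polyhedron. Let $C$ be the set of unit vectors of a nonzero polyhedral cone $K$ on which $h_S$ is finite. Then $\rho\le H\alpha$ for some constant $H$, and Theorem 4.4 remains true with $\alpha$ in place of $\rho$.*

*Proof* Each objective in $C$ attains its maximum, since $S$ is a polyhedron. The domain of $h_S$ is a finite union of polyhedral cones on each of which $h_S$ is linear. Let $(\pi,\pi_0)$ be valid, with $\pi$ in one such cone $N$. Consider the linear system
$$q\in N\cap K,\qquad\sigma\in N,\qquad q+\sigma=\pi$$
in the unknowns $(q,\sigma)$. It has the solution $(0,\pi)$. The pair $(\pi,0)$ satisfies all its constraints except possibly $q\in K$, whose residual is $O(d(\pi,K))=O(\alpha(\pi))$.

Hoffman's theorem [8] bounds the distance from a point to the solution set of a feasible linear system by a constant times its residual. The constant depends only on the matrix of the system. So there is a solution with $\|\sigma\|\le H\alpha(\pi)$, and one $H$ serves for all the cones $N$.

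Write $q=\lambda c$ with $c\in C$ and $\lambda\ge0$. By linearity on $N$, we have $h_S(\sigma)\le\pi_0-\lambda h_S(c)$. Hence $\rho(\pi,\pi_0)\le H\alpha(\pi)$. Proposition 4.3, applied with $\delta/H$ and $t=H\alpha(\pi)$, now gives (6) for $\beta=\alpha$. Lemma 3.4 and Corollary 4.2 complete the proof. □

Consider now criteria $a_1,\dots,a_m\in\mathbb R^n$ with $0\notin\operatorname{conv}\{a_1,\dots,a_m\}$. Let $C$ be the set of unit vectors in the cone they generate. A point of $T$ is *weakly efficient* if no point of $T$ is strictly better in every criterion. For convex $T$, the weakly efficient set is $\bigcup_{c\in C}F_T(c)$ [5, Chap. 3].

**Corollary 5.2** *Let $S\subseteq T$ be nonempty compact convex sets. They have the same weakly efficient set if and only if $T\subseteq S_f(\rho,1)$ for some admissible $f$. If $S$ is a polytope, $\rho$ can be replaced by $\alpha$.*

*Proof* If the weakly efficient sets agree, then $\emptyset\ne F_T(c)\subseteq S$ for every $c\in C$, so $T$ is optimality-equivalent. The converse is clear. Now apply Theorem 4.4 and Proposition 5.1. □

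Example 2.2 shows that the last assertion fails for general convex sets, already with two criteria in $\mathbb R^3$.

## 6 Conclusion and open questions

In finite dimension, the closed convex optimality-equivalent relaxations are described by one tolerance function, for any closed convex feasible set and any compact family of objectives with attained maxima. The affine weight accounts for unbounded optimal faces. The deviation accounts for the way the optimal face changes with the objective. Theorems 4.6–4.8 show that neither ingredient can be omitted in general.

Three questions remain open here. We have not characterized the individual pairs $(S,C)$ with $C$ infinite for which the angle criterion holds. Corollary 5.2 concerns weak efficiency, and we do not know a comparable description of the relaxations that preserve the efficient set. Finally, Lemma 3.3 relies on local compactness, so an extension to infinite-dimensional spaces would need a different argument.
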